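# A Short Proof of Convergence for Policy Gradient Play over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Aydın and Eksin showed that networked policy gradient play in a Markov potential game drives the gradient of the potential to zero in probability. We give a short, self-contained proof for arbitrary state and action spaces. It rests on one inequality, which compares the mean update under arbitrary local beliefs with the gradient of the potential at an arbitrary parameter. Unbiasedness, smoothness, and the effect of incorrect beliefs are special cases of this inequality. The proof uses no Q-functions, no state occupancy measures, and no rate of consensus. It allows any initial beliefs and any vanishing step sizes with a divergent sum.

## I. Introduction

In networked multi-agent reinforcement learning, each agent acts on what it has heard from its neighbors. If policies depend on the parameters of other agents, then an episode is generated by several inconsistent views of the joint parameter. A convergence proof has to show that this inconsistency does not spoil the direction of the updates.

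Aydın and Eksin [1] studied this question for Markov potential games over time-varying networks. Their main result [1, Theorem 1] is that the gradient of the potential, evaluated at a randomly selected iterate, vanishes in probability. It is derived from five lemmas. The first is a policy gradient formula in terms of Q-functions, from [2]. The next two give Lipschitz continuity and unbiasedness, along the lines of [3]. The fourth is an $O(\log t/t)$ consensus rate based on [4], and the fifth is an ascent inequality from [5].

We prove the theorem without invoking these results. The mean update and the true gradient are integrals of the same expression against one fixed measure on finite histories, so we compare their integrands pointwise (Lemma 1). This replaces the first three lemmas of [1], and it also bounds the bias caused by incorrect beliefs. From the network we need only that belief errors tend to zero (Lemma 2). A telescoping sum finishes the proof (Theorem 1).

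The individual tools are known. The estimator is that of Zhang, Koppel, Zhu, and Başar [3]. Differentiating the likelihood of a history goes back at least to [6], [7]. Its equivalence with the Q-function form is noted in [8], and it is used in single-agent convergence analyses such as [9]. The lower bound on products of weight matrices is the standard argument of [10], and telescoping with a random index follows [11], [12].

Two later works are close to this note. Aydın and Eksin [13] report almost sure convergence without initial agreement. We have not examined that proof, and we claim no priority for either extension. Dai, Wang, Yu, and Ren [14] prove almost sure convergence for cooperative agents on a fixed network. They account for inconsistent beliefs through the Q-functions and occupancy measure of the executed policy, and they derive a consensus rate.

The contribution of this note is the shorter argument: *i)* one comparison inequality supplies all the required properties of the mean update, and *ii)* the rate analysis of consensus is removed.

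## II. Markov Potential Games

The agents $\mathcal N=\{1,\dots,N\}$ observe a common state in a measurable space $\mathcal S$, and agent $n$ acts in a measurable space $\mathcal A_n$. An episode starts from $s_0\sim\rho$, where $\rho$ may be a point mass. At stage $k\ge0$, the joint action $a_k=(a_{1,k},\dots,a_{N,k})$ gives agent $i$ the reward $r_{i,k}=r_{i,k}(s_k,a_k)$, and the next state is drawn from $\mathcal P(\cdot|s_k,a_k)$.

Let $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^M$, where agent $i$ controls the block $\theta_i$. We write $\nabla_i$ for the gradient in that block. The policy $\pi_{n,\theta}(a_n|s)$ of agent $n$ may depend on all of $\theta$. It is a positive, jointly measurable density with respect to a $\sigma$-finite measure $\nu_n$, such as counting or Lebesgue measure. The joint policy is $\Pi_\theta(a|s)=\prod_n\pi_{n,\theta}(a_n|s)$. For a discount factor $\gamma\in(0,1)$, its value to agent $i$ is

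$$u_i(\theta)=\mathbb E_{\Pi_\theta}\Big[\sum_{k\ge0}\gamma^k r_{i,k}\Big].\tag{1}$$

**Definition 1 (Differentiable Markov Potential Game, [1])** *The game is a differentiable Markov potential game if some function $u:\mathbb R^M\to\mathbb R$ satisfies*

$$\nabla_i u(\theta)=\nabla_i u_i(\theta)\qquad\text{for all } i\in\mathcal N,\ \theta\in\mathbb R^M.\tag{2}$$

We fix such a game and its potential $u$ throughout.

## III. Policy Gradient Play with Local Beliefs

### A. Gradient Estimation

A *belief profile* is a tuple $X=(x^1,\dots,x^N)$, where $x^n\in\mathbb R^M$ is agent $n$'s estimate of the joint parameter. Under $X$, the agents draw their actions independently given the state, with agent $n$ using $\pi_{n,x^n}$. We write $\mathbb E_X$ for the corresponding expectation.

Two horizons are drawn independently of each other and of the trajectory, with

$$\mathbb P(\mathcal T_1=m)=(1-\gamma)\gamma^m,\qquad \mathbb P(\mathcal T_2\ge m)=\gamma^{m/2},\qquad m=0,1,\dots$$

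After observing the trajectory up to stage $\mathcal T_1+\mathcal T_2$, agent $i$ computes

$$g_i=\frac1{1-\gamma}\Big(\sum_{m=0}^{\mathcal T_2}\gamma^{m/2}r_{i,\mathcal T_1+m}\Big)\,\nabla_i\log\Pi_{x^i}(a_{\mathcal T_1}|s_{\mathcal T_1}).\tag{3}$$

Let $g=(g_1,\dots,g_N)$ and $G(X)=\mathbb E_X[g]$. At iteration $t\ge1$, the agents hold beliefs $X_t=(\hat\theta^1_t,\dots,\hat\theta^N_t)$. They obtain a fresh sample $g_t$ of $g$ under $X_t$ and set

$$\theta_{t+1}=\theta_t+\alpha_tg_t.\tag{4}$$

**Remark 1** *Equation (3) is the unbiased estimator of [3], which [1] adopts and on which its analysis relies. The pseudocode in [1] has some misprints relative to it. The prefactor appears as $1/\gamma$, the reward sum starts at $m=1$, and $\mathcal T_1$ is given the law of $\mathcal T_2$. The prefactor only rescales the step sizes. Section V shows that the theorem would be false for the pseudocode read literally.*

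### B. Belief Updates and Communication

Agent $j$ knows its own block, so $\hat\theta^j_{j,t}=\theta_{j,t}$. At iteration $t$, agent $i$ hears from $\mathcal N_{i,t}=\{l:(i,l)\in\mathcal E_t\}$ and updates its other blocks by

$$\hat\theta^i_{j,t+1}=\sum_{l\in\mathcal N}w^i_{jl,t}\,\hat\theta^l_{j,t},\qquad j\ne i.\tag{5}$$

The proofs are unchanged if agent $j$ transmits its new value $\theta_{j,t+1}$ in (5). The initial parameters and beliefs are fixed and need not agree. Let $W_{j,t}$ be the matrix with entries $[W_{j,t}]_{il}=w^i_{jl,t}$. The network assumptions are those of [1].

**Assumption 1** *The set $\mathcal E_\infty$ of edges that occur infinitely often forms a connected graph on $\mathcal N$ (strongly connected, if edges are directed).*

**Assumption 2** *For some integer $T_B\ge1$, every edge of $\mathcal E_\infty$ occurs in every window of $T_B$ consecutive iterations.*

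**Assumption 3** *Each $W_{j,t}$ is row stochastic, and $w^j_{jj,t}=1$. There is $h\in(0,1)$ such that, for $i\neq j$, the weight $w^i_{jl,t}$ is at least $h$ if $l\in\mathcal N_{i,t}\cup\{i\}$ and is zero otherwise.*

## IV. Convergence of Networked Policy Gradient Play

**Assumption 4 (Vanishing Step Sizes)** *The step sizes are deterministic and positive, $\alpha_t\to0$, and $A_T:=\sum_{t=1}^T\alpha_t\to\infty$.*

This includes the step sizes of [1], which are $O(1/t)$ with a divergent sum.

**Assumption 5 (Bounded Rewards)** *All rewards satisfy $|r_{i,k}(s,a)|\le R$.*

**Assumption 6 (Regular Scores)** *For all $n$, $s$, and $a_n$, the map $\theta\mapsto\nabla\log\pi_{n,\theta}(a_n|s)$ exists, is bounded in norm by $B$, and is $\mathcal L$-Lipschitz.*

Assumption 6 is stated block by block in [1], which changes the constants by at most a factor $\sqrt N$. Summing the geometric series in (3) shows that every sample satisfies

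$$\|g\|\le C:=\frac{N^{3/2}BR}{(1-\gamma)(1-\sqrt\gamma)}.\tag{6}$$

When beliefs differ, the policy being played need not equal $\Pi_\theta$ for any $\theta$. We therefore let the beliefs and the parameter vary independently.

**Lemma 1 (Comparison Inequality)** *Under Assumptions 5–6, there is a constant $L$ such that, for every belief profile $X$ and every $\theta\in\mathbb R^M$,*

$$\|G(X)-\nabla u(\theta)\|\le L\max_n\|x^n-\theta\|.\tag{7}$$

*Proof:* Fix an agent $i$. For a finite history $\omega=(s_0,a_0,\dots,s_k,a_k)$, put

$$H(\omega)=k+1,\qquad r_i(\omega)=r_{i,k}(s_k,a_k),\qquad p_X(\omega)=\prod_{m=0}^k\prod_{n\in\mathcal N}\pi_{n,x^n}(a_{n,m}|s_m).$$

Write $p_\theta$ when $X=(\theta,\dots,\theta)$, and let

$$\sigma_\theta(\omega)=\nabla_i\log p_\theta(\omega)=\sum_{m=0}^k\nabla_i\log\Pi_\theta(a_m|s_m).$$

Let $\nu=\nu_1\otimes\dots\otimes\nu_N$. Define a measure $\mu$ on the set of all finite histories whose restriction to histories of length $k+1$ is

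$$\gamma^k\rho(ds_0)\,\nu(da_0)\prod_{m=1}^k\mathcal P(ds_m|s_{m-1},a_{m-1})\,\nu(da_m).$$

This measure depends on neither $X$ nor $\theta$. By construction,

$$\int f\,p_X\,d\mu=\sum_{k\ge0}\gamma^k\,\mathbb E_X\big[f(s_0,a_0,\dots,s_k,a_k)\big]\tag{8}$$

whenever $f\geq 0$ or $fp_X$ is integrable. In particular, $\int H^2p_X\,d\mu=\kappa:=\sum_{k\ge0}(k+1)^2\gamma^k<\infty$ for every $X$.

First average (3) over the horizons, with the trajectory held fixed. For $m\le k$, the product $r_{i,k}\nabla_i\log\Pi_{x^i}(a_m|s_m)$ appears exactly when $\mathcal T_1=m$ and $\mathcal T_2\ge k-m$. Its coefficient is then $\gamma^{(k-m)/2}/(1-\gamma)$, so its mean coefficient is $\gamma^m\gamma^{(k-m)/2}\gamma^{(k-m)/2}=\gamma^k$. The resulting series converges absolutely, and (8) gives

$$G_i(X)=\int r_i\,\sigma_{x^i}\,p_X\,d\mu.\tag{9}$$

Next, (1) and (8) give $u_i(\theta)=\int r_i\,p_\theta\,d\mu$. Differentiating and using (2),

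$$\nabla_iu(\theta)=\int r_i\,\sigma_\theta\,p_\theta\,d\mu.\tag{10}$$

To justify the differentiation, choose $\epsilon>0$ with $\gamma e^{NB\epsilon}<1$. On the ball of radius $\epsilon$ about $\theta$, the gradient of the integrand is bounded in norm by $RNBHe^{NB\epsilon H}p_\theta$, which is integrable by (8).

It remains to subtract. With $\delta=\max_n\|x^n-\theta\|$, Assumption 6 gives

$$\|\sigma_\theta\|\le NBH,\qquad\|\sigma_{x^i}-\sigma_\theta\|\le N\mathcal LH\delta,\qquad|\log p_X-\log p_\theta|\le NBH\delta.$$

Since $|p-q|\le(p+q)|\log p-\log q|$ for $p,q>0$, we obtain

$$\|\sigma_{x^i}p_X-\sigma_\theta p_\theta\|\le N\mathcal LH\delta\,p_X+(NBH)^2\delta\,(p_X+p_\theta).$$

Multiplying by $R$ and integrating bounds the difference of (9) and (10) by $R\kappa(N\mathcal L+2N^2B^2)\delta$. Combining the $N$ blocks proves (7) with $L=\sqrt N R\kappa(N\mathcal L+2N^2B^2)$. ∎

Taking $X=(\theta,\dots,\theta)$ in (7) gives $G(\theta,\dots,\theta)=\nabla u(\theta)$. By (6), and by (7) with $X=(\theta',\dots,\theta')$, it follows that

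$$\|\nabla u(\theta)\|\le C,\qquad\|\nabla u(\theta')-\nabla u(\theta)\|\le L\|\theta'-\theta\|.\tag{11}$$

We measure the belief error by $e_t=\sum_j\max_i\|\hat\theta^i_{j,t}-\theta_{j,t}\|$, which is at least $\max_i\|\hat\theta^i_t-\theta_t\|$.

**Lemma 2 (Vanishing Belief Errors)** *Let $D=NT_B$, $\eta=h^D$, and $b_t=C(\alpha_t+\dots+\alpha_{t+D-1})$. Under Assumptions 1–6, every sample path satisfies*

$$e_{t+D}\le(1-\eta)e_t+Nb_t.\tag{12}$$

*Consequently, $\mathbb E[e_t]\to0$.*

*Proof:* Fix $j$, and let $v_t\in\mathbb R^N$ have entries $\|\hat\theta^i_{j,t}-\theta_{j,t}\|$, $i\in\mathcal N$. Its $j$th entry is zero. By (4)–(6), $v_{t+1}\le W_{j,t}v_t+C\alpha_t\mathbf 1$ entrywise. Hence

$$v_{t+D}\le\Phi_Dv_t+b_t\mathbf 1,\qquad\text{where }\Phi_m=W_{j,t+m-1}\cdots W_{j,t}$$

and $\Phi_0$ is the identity.

Let $I_m=\{i:[\Phi_m]_{ij}\ge h^m\}$, so that $I_0=\{j\}$. If $l\in I_m$ and $w^i_{jl,t+m}\ge h$, then $i\in I_{m+1}$. Taking $i=l$ shows that $I_m\subseteq I_{m+1}$. If $I_m\ne\mathcal N$, some edge $(i,l)\in\mathcal E_\infty$ has $i\notin I_m$ and $l\in I_m$. This edge occurs within $T_B$ iterations, so $i\in I_{m+T_B}$. Therefore $I_D=\mathcal N$.

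Every row of the stochastic matrix $\Phi_D$ thus puts weight at least $\eta$ on the $j$th entry of $v_t$, which is zero. So $\|v_{t+D}\|_\infty\le(1-\eta)\|v_t\|_\infty+b_t$, and summing over $j$ gives (12).

Since $b_t$ is bounded, (12) shows that $\mathbb E[e_t]$ is bounded. Since $b_t\to0$, the number $\lambda=\limsup_t\mathbb E[e_t]$ satisfies $\lambda\le(1-\eta)\lambda$. Hence $\lambda=0$. ∎

We can now prove [1, Theorem 1].

**Theorem 1 (Convergence in Probability)** *Let $\tau_T\in\{1,\dots,T\}$ be independent of the iterates, with $\mathbb P(\tau_T=t)=\alpha_t/A_T$. Under Assumptions 1–6, $\|\nabla u(\theta_{\tau_T})\|\to0$ in mean square, and hence in probability, as $T\to\infty$.*

*Proof:* By (2), changing only the block $\theta_i$ changes $u$ and $u_i$ by the same amount, which is at most $2R/(1-\gamma)$ in absolute value. Changing the blocks one at a time shows that any two values of $u$ differ by at most $U:=2NR/(1-\gamma)$.

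By (6), (11), and the mean value theorem,

$$u(\theta_{t+1})-u(\theta_t)\ge\alpha_t\langle\nabla u(\theta_t),g_t\rangle-LC^2\alpha_t^2.$$

Given the past, $g_t$ has mean $G(X_t)$, which is within $Le_t$ of $\nabla u(\theta_t)$ by Lemma 1. Since $\|\nabla u\|\le C$,

$$\mathbb E\langle\nabla u(\theta_t),g_t\rangle\ge\mathbb E\|\nabla u(\theta_t)\|^2-LC\,\mathbb E[e_t].$$

Combining these inequalities and summing over $t$ gives

$$\sum_{t=1}^T\alpha_t\,\mathbb E\|\nabla u(\theta_t)\|^2\le U+LC\sum_{t=1}^T\alpha_t\big(\mathbb E[e_t]+C\alpha_t\big).\tag{13}$$

Divide by $A_T$. The left side becomes $\mathbb E\|\nabla u(\theta_{\tau_T})\|^2$. The right side tends to zero, because $A_T\to\infty$ and $\mathbb E[e_t]+C\alpha_t\to0$. Markov's inequality gives convergence in probability. ∎

The proof of the main theorem is complete. For the step sizes of [1], the same inequalities also remove the random index.

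**Corollary 1 (Last Iterate)** *If, in addition, $\sum_t\alpha_t^2<\infty$, then $\mathbb E\|\nabla u(\theta_{\tau_T})\|^2=O(1/A_T)$, and $\nabla u(\theta_t)\to0$ almost surely.*

*Proof:* Let $\bar e_t=\mathbb E[e_t]$. By (12) and convexity, $\bar e_{t+D}^{\,2}\le(1-\eta)\bar e_t^{\,2}+N^2b_t^2/\eta$. Summing gives, for every $T$,

$$\eta\sum_{t\le T}\bar e_t^{\,2}\le\sum_{t\le D}\bar e_t^{\,2}+\frac{N^2}{\eta}\sum_{t\ge1}b_t^2<\infty.$$

By the Cauchy–Schwarz inequality, the right side of (13) is then bounded in $T$. This proves the rate. With $f_t=\|\nabla u(\theta_t)\|$, it also shows that $\sum_t\alpha_tf_t^2<\infty$ almost surely.

The remaining implication is classical (cf. [15]), and we include a proof. By (6) and (11), $|f_{t+1}-f_t|\le d_t:=LC\alpha_t$. Thus

$$|f_{t+1}^3-f_t^3|\le3d_t(f_t+d_t)^2\le6d_tf_t^2+6d_t^3.$$

The right side is almost surely summable, so $f_t$ converges. The limit is zero because $\sum_t\alpha_tf_t^2<\infty$ and $\sum_t\alpha_t=\infty$. ∎

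## V. An Example on the Sampling Horizon

This example shows that the correction in Remark 1 is needed. Take one agent with actions $\{0,1\}$. In every state, it plays $1$ with probability $q(\theta)=1/(1+e^{-\theta})$. The states follow $0\to1\to2\to2\to\cdots$ regardless of the actions. The reward is $\sqrt\gamma\,a$ in state $0$, is $-a$ in state $1$, and is zero in state $2$. With $\alpha_t=1/t$, Assumptions 1–6 hold. The potential $u=(\sqrt\gamma-\gamma)q$ has a positive derivative everywhere.

The actions are independent and the score at stage $m$ is $a_m-q$. Hence $\mathbb E[(a_m-q)a_k]$ equals $q(1-q)=q'$ if $k=m$ and is zero otherwise. For any law of $\mathcal T_1$, the mean of (3) is therefore

$$\frac{q'(\theta)}{1-\gamma}\Big(\sqrt\gamma\,\mathbb P(\mathcal T_1=0)-\mathbb P(\mathcal T_1=1)\Big).$$

For the law in Section III, this is $u'(\theta)$. For the law $\mathbb P(\mathcal T_1=m)=(1-\sqrt\gamma)\gamma^{m/2}$ printed in [1], it is zero. It is also zero if the $m=0$ term of (3) is omitted.

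In either of the last two cases, $\theta_t$ is a martingale bounded in $L^2$, so it has a finite limit almost surely. Then $u'(\theta_t)$ has a positive limit almost surely. Since $\tau_T\to\infty$ in probability, $u'(\theta_{\tau_T})$ does not tend to zero in probability.

## VI. Conclusion

Convergence of networked policy gradient play follows from two facts. The mean update differs from the gradient of the potential by at most a constant times the belief error, and the belief error vanishes when the step sizes do. The first fact is a pointwise comparison on finite histories, and the second is a contraction over one communication window. Together they give the theorem of [1] for general state and action spaces, without initial agreement or square-summable step sizes.

## References

[1] S. Aydın and C. Eksin, "Policy gradient play over time-varying networks in Markov potential games," in *62nd IEEE Conference on Decision and Control (CDC)*, 2023.

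[2] S. Aydın and C. Eksin, "Networked policy gradient play in Markov potential games," in *IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2023.

[3] K. Zhang, A. Koppel, H. Zhu, and T. Başar, "Global convergence of policy gradient methods to (almost) locally optimal policies," *SIAM Journal on Control and Optimization*, vol. 58, no. 6, pp. 3586–3612, 2020.

[4] S. Arefizadeh and C. Eksin, "Distributed fictitious play in potential games with time-varying communication networks," arXiv:1912.03592, 2019.

[5] S. Aydın and C. Eksin, "Policy gradient play with networked agents in Markov potential games," in *Learning for Dynamics and Control Conference*, PMLR 211, 2023, pp. 184–195.

[6] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, vol. 8, pp. 229–256, 1992.

[7] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *Journal of Artificial Intelligence Research*, vol. 15, pp. 319–350, 2001.

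[8] J. Peters and S. Schaal, "Reinforcement learning of motor skills with policy gradients," *Neural Networks*, vol. 21, no. 4, pp. 682–697, 2008.

[9] R. Yuan, R. M. Gower, and A. Lazaric, "A general sample complexity analysis of vanilla policy gradient," in *International Conference on Artificial Intelligence and Statistics*, 2022.

[10] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[11] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, vol. 23, no. 4, pp. 2341–2368, 2013.

[12] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, vol. 60, no. 2, pp. 223–311, 2018.

[13] S. Aydın and C. Eksin, "Almost sure convergence of networked policy gradient over time-varying networks in Markov potential games," arXiv:2410.20075, 2024.

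[14] P. Dai, D. Wang, W. Yu, and W. Ren, "Distributed scalable coupled policy algorithm for networked multi-agent reinforcement learning," arXiv:2512.05447, 2025.

[15] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, no. 3, pp. 627–642, 2000.
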